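# Sharp Tracking Bounds for ADMM in Distributed Dynamic Beam-forming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Maros and Jaldén showed that the alternating direction method of multipliers (ADMM), run for one iteration per channel change, follows the minimum-power beam-formers of a multi-cell down-link to any prescribed accuracy, provided that the channel moves by at most an unspecified amount $\delta$ per step. This paper determines the size of the error, for the same algorithm and with no additional assumption. The initial error decays geometrically, and the remaining beam-former error and loss in signal to interference and noise ratio (SINR) are at most explicit multiples of $\delta$, for every $\delta$. For slowly varying channels, the worst-case relative root-mean-square error has exact order $\kappa(\rho+\kappa^2/\rho)\delta$, where $\rho$ is the penalty parameter and $\kappa$ is the largest normalized dual up-link power. The implied constants do not depend on the numbers of cells, users or antennas. No scheme that learns the other cells' channels with one step of delay can improve the order $\delta$.

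**Index Terms**—ADMM, dynamic optimization, error bounds, multi-cell beam-forming, second-order cone programming.

## I. Introduction

Base stations that coordinate their beam-formers can meet SINR targets with less power. The minimum-power problem is a second-order cone program [2]. It can be solved without collecting all channels at one node, through up-link down-link duality [3] or through ADMM [4]. These methods are iterative, and the channel changes while they run. What matters in operation is therefore how far the iterates lag behind the moving optimum.

Maros and Jaldén [1] studied ADMM with one iteration per channel change. They proved that, on a compact set of strictly feasible channels, any accuracy is eventually attained if the channel increments are small enough. Their proof obtains a decrease of the Lyapunov function by compactness. It gives neither a rate nor a relation between accuracy and channel variation, and the choice of penalty is left open.

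Quantitative tracking results are known under other hypotheses. Those in [5], and the contraction results for ADMM in [6], need strong convexity and smoothness. The method in [7] needs strong convexity and tracks a perturbed solution. In [8] curvature may be lost part of the time, but time-varying constraints are left for further work. The distributed beam-forming problem is not strongly convex, and its constraints vary. The closest general result is that of Bastianello et al. [9], whose error bound is linear in the drift of the solution. It assumes that this drift is bounded and that the ADMM operator is globally metrically subregular. For static problems, ADMM converges linearly under a calmness assumption [10], and locally for conic programs under conditions that include strict complementarity [11]. Strict complementarity fails here whenever an optimal interference level is zero. Linear rates are also known for duality-based beam-forming iterations on static channels [12].

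We prove global primal and dual error bounds that hold at every feasible channel, with constants governed by one number $\kappa$. They give geometric tracking without any restriction on the channel increments. An argument over windows of iterations then gives the exact worst-case order of the error jointly in $\delta$, $\kappa$ and $\rho$. In particular, $\rho=\kappa$ is worst-case optimal up to an absolute factor. To our knowledge, no quantitative tracking bound was previously available for this algorithm.

Several ingredients are borrowed. The Lyapunov function is the standard one [13], and the passage from contraction and drift to tracking follows [5], [6], [9]. Rescaling fixed beam directions is classical power control [14] and is used in [1], which also remarks without proof that the solution is Lipschitz in the channel. Error bounds are applied to averaged iterates in the analysis of restarts [15], and inequalities between all pairs of iterates are combined in performance estimation [16]. A similar balance in the choice of penalty is known for smooth strongly convex problems [17].

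Section II states the problem and the results. Section III proves tracking from two error bounds, which Section IV establishes for beam-forming. Section V proves the lower bounds, and Section VI concludes.

## II. Problem formulation

There are $B\ge2$ base stations with $N_T$ antennas each, and $K$ single-antenna users. User $k$ is served by base station $b(k)$, and base station $b$ serves a nonempty set $\mathcal U(b)$. It knows its channels $H_b=[h_{b1},\dots,h_{bK}]$ and chooses $W_b=(w_k)_{k\in\mathcal U(b)}$. We use the real inner product $\langle y,z\rangle=\operatorname{Re}y^Hz$, and $\|W\|$ is the Frobenius norm. Given $\gamma_k,\sigma_k>0$, the problem is

$$
\min_W\|W\|^2\quad\text{s.t.}\quad \mathrm{SINR}_k(W,H)=\frac{|h_{b(k)k}^Hw_k|^2}{\sum_{j\ne k}|h_{b(j)k}^Hw_j|^2+\sigma_k^2}\ge\gamma_k\quad\forall k. \tag{1}
$$

For $m\neq b(k)$, the amplitude of the interference from base station $m$ to user $k$ has two real copies. Base station $m$ holds $a_{mk}$ and base station $b(k)$ holds $s_{mk}$. Put $t=(a,s)$ and

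$$
x_k=\frac{\operatorname{Re}h_{b(k)k}^Hw_k}{\sqrt{\gamma_k}},\qquad u_k=(h_{b(k)k}^Hw_j)_{j\in\mathcal U(b(k))\setminus k},\qquad v_{mk}=(h_{mk}^Hw_j)_{j\in\mathcal U(m)}.
$$

The local constraints require each of the blocks

$$
Z_k=(x_k;\ \sigma_k,u_k,(s_{mk})_{m\ne b(k)}),\qquad Z_{mk}=(a_{mk};\ v_{mk}) \tag{2}
$$

to lie in a second-order cone. That is, the *head*, before the semicolon, is at least the norm of the *tail*. Let $\mathcal K$ be the product of these cones, which is self-dual. Let $\Pi$ be the orthogonal projection onto $\{a=s\}$, and $\Pi^\perp=I-\Pi$. The distributed problem of [1], in conic form, is

$$
\min_{W,t}\|W\|^2\quad\text{s.t.}\quad Z=A_HW+Gt+z_0\in\mathcal K,\qquad \Pi^\perp t=0. \tag{3}
$$

Here $A_H$ is real-linear in $H$, the isometry $G$ inserts $t$ into (2), and $z_0$ holds the $\sigma_k$.

**Algorithm 1** (from [1], where $q=\mathbf E\boldsymbol\tau$). Choose $\rho>0$ and $q^{[0]},\nu^{[0]}$ with $\Pi^\perp q^{[0]}=0$ and $\Pi\nu^{[0]}=0$. For $i\ge1$:

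1. Let $(W^{[i]},t^{[i]})$ minimize $\|W\|^2+\langle\nu^{[i-1]},t\rangle+\frac\rho2\|t-q^{[i-1]}\|^2$ subject to $A_{H^{[i]}}W+Gt+z_0\in\mathcal K$. This problem separates over the base stations.
2. Exchange copies, and set $q^{[i]}=\Pi t^{[i]}$ and $\nu^{[i]}=\nu^{[i-1]}+\rho\Pi^\perp t^{[i]}$.

The minimizers in (3) and in step 1 obey the usual convention that $y=h_{b(k)k}^Hw_k$ is real and positive. Otherwise, multiplying $w_k$ by $\operatorname{Re}(y)/y$ would preserve feasibility and reduce power.

Every feasible channel is strictly feasible: multiply a feasible $W$ by a number larger than one, and take $a_{mk}=s_{mk}$ slightly above $\|v_{mk}\|$. Hence Slater's condition holds in both problems, and the optimal power $P^\star(H)$ is locally bounded.

Let $\mathcal H$ be a compact set of feasible channels. Replacing $(H,W,\rho,\nu)$ by $(\alpha H,W/\alpha,\rho/\alpha^2,\nu/\alpha^2)$ only changes the unit of transmit power. We choose this unit so that

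$$
\|h_{b(k)k}\|^2\le\gamma_k\qquad\text{for all }k\text{ and all }H\in\mathcal H. \tag{4}
$$

Let $\lambda_k(H)$ be the multiplier of the constraint $|h_{b(k)k}^Hw_k|^2/\gamma_k\ge\sum_{j\ne k}|h_{b(j)k}^Hw_j|^2+\sigma_k^2$. It is the power of user $k$ in the dual up-link [3]. Lemma 5 shows that $\lambda_k\ge1$ and $\sum_k\lambda_k\sigma_k^2=P^\star$. We may therefore fix finite $\kappa\geq1$ and $P$ such that

$$
\lambda_k(H)\le\kappa,\qquad P^\star(H)\le P\qquad\text{on }\mathcal H, \tag{5}
$$

and set

$$
N=\rho+\frac{\kappa^2}{\rho},\qquad M=\rho+100\kappa^2\Big(1+\frac1\rho\Big),\qquad\theta=\sqrt{\frac M{M+1}}. \tag{6}
$$

Channels are measured in the norm $\|H\|=\max\{1,\max_k\gamma_k^{-1/2}\}\max_b\|H_b\|_2$, for which $\|A_H\|\le\|H\|$. Write $\delta_i=\|H^{[i]}-H^{[i-1]}\|$.

Let $W^\star(H),t^\star(H)$ solve (3), and let $\nu^\star(H)\in\ker\Pi$ be the multiplier of its consistency constraint. These are unique by Lemma 3. Define

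$$
V(q,\nu,H)=\rho\|q-t^\star(H)\|^2+\frac1\rho\|\nu-\nu^\star(H)\|^2,\qquad e_i=V(q^{[i-1]},\nu^{[i-1]},H^{[i]})^{1/2}, \tag{7}
$$

and the long-run root-mean-square error

$$
\mathcal E=\limsup_{T\to\infty}\Big(\frac1T\sum_{i=1}^T\|W^{[i]}-W^\star(H^{[i]})\|^2\Big)^{1/2}.
$$

**Theorem 1.** Run Algorithm 1 with any $\rho>0$, from any admissible initial point, on any sequence of channels in $\mathcal H$.

(a) For all $i\ge1$ and all $k$,

$$
\|W^{[i]}-W^\star(H^{[i]})\|\le\frac{e_i}2,\qquad \mathrm{SINR}_k(W^{[i]},H^{[i]})\ge\gamma_k\Big(1-\frac{3e_i}{\sigma_k\sqrt\rho}\Big), \tag{8}
$$

$$
e_i\le\theta^{i-1}e_1+360\,\kappa\sqrt{NP}\sum_{j=2}^i\theta^{i-j}\delta_j. \tag{9}
$$

In particular, if all $\delta_i\le\delta$, then

$$
\limsup_{i\to\infty}e_i\le720(M+1)\,\kappa\sqrt{NP}\,\delta. \tag{10}
$$

(b) There are an absolute constant $C$ and a number $\delta_0(\kappa,\rho)>0$ such that, if all $\delta_i\le\delta\le\delta_0$, then

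$$
\mathcal E\le C\,\kappa\Big(\rho+\frac{\kappa^2}\rho\Big)\sqrt P\,\delta. \tag{11}
$$

Theorem 1 of [1] asks for squared error $\epsilon_1$ and SINR loss $\epsilon_2$. It follows from part (a) with $\delta$ proportional to $\min\{\sqrt{\epsilon_1},\epsilon_2\}$, independently of the initial point. The SINR in (8) is the one that the user actually receives. For small $\delta$, a power margin of $1+O(\delta)$ eventually meets every target in full (Appendix B). Since (9) holds for each sequence, Minkowski's inequality also gives (10) for $(\mathbb E e_i^2)^{1/2}$ under any random channel process in $\mathcal H$ with $\mathbb E\delta_i^2\le\delta^2$.

**Theorem 2.** (a) For every $\kappa\ge4$, $P>0$ and $\rho>0$ there is a two-cell network, with a compact set $\mathcal H$ satisfying (4) and (5), for which the following holds. For every sufficiently small $\delta$, some sequence in $\mathcal H$ with all $\delta_i\le\delta$ makes Algorithm 1, started from zero, incur

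$$
\mathcal E\ge\frac1{200}\,\kappa\Big(\rho+\frac{\kappa^2}\rho\Big)\sqrt P\,\delta.
$$

(b) For every network and every $\mathcal H$ with nonempty interior there is $c_0>0$ such that the following holds for all sufficiently small $\delta$. For any deterministic scheme in which each $W_b^{[i]}$ depends only on $H_b^{[i]}$ and on the past channels of the whole network, some sequence in $\mathcal H$ with all $\delta_i\le\delta$ gives $\|W^{[i]}-W^\star(H^{[i]})\|\ge c_0\delta$ at every $i$.

## III. Tracking with ADMM

Call $(W,t,\Xi)$ a *stationary triple* for $H$ if, with $Z=A_HW+Gt+z_0$,

$$
Z,\Xi\in\mathcal K,\qquad\langle\Xi,Z\rangle=0,\qquad 2W=A_H^*\Xi. \tag{12}
$$

Call it *optimal* if also $\Pi^\perp t=0$ and $\Pi G^*\Xi=0$. These are the optimality conditions of (3), and then $\nu^\star=G^*\Xi$. By Slater's condition, optimal triples exist, and each iteration of Algorithm 1 yields a stationary triple for $H^{[i]}$ with

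$$
t^{[i]}=q^{[i]}+\frac{\nu^{[i]}-\nu^{[i-1]}}\rho,\qquad G^*\Xi^{[i]}=\rho(q^{[i]}-q^{[i-1]})+\nu^{[i]}. \tag{13}
$$

In both sums the first term lies in the range of $\Pi$ and the second in its kernel.

Fix a *reference* channel $H\in\mathcal H$ and an optimal triple $(W^\star,t^\star,\Xi^\star)$ for it, and write $A=A_H$. This section uses two properties, which Section IV proves for every such choice.

**(A1)** If $Z=AW+Gt+z_0+\zeta\in\mathcal K$ and $\Phi=\|W-W^\star\|^2+\langle\Xi^\star,Z\rangle$, then

$$
\|\Pi t-t^\star\|\le\sqrt{2\Phi}+\|\Pi^\perp t\|+2\|\zeta\|.
$$

**(A2)** If $\Xi\in\mathcal K$ and $\Psi(\Xi)=\frac14\|A^*(\Xi-\Xi^\star)\|^2+\langle\Xi,Z^\star\rangle$, then

$$
\|\Xi-\Xi^\star\|\le12\kappa\sqrt{\Psi(\Xi)}+10\kappa\|\Pi G^*\Xi\|.
$$

Taking $\Xi=0$ in (A2) gives $\|\Xi^\star\|\le12\kappa\sqrt P$.

Consider any stationary triples $(W^{[i]},t^{[i]},\Xi^{[i]})$ for channels $H^{[i]}$. A tilde denotes deviation from the reference optimum, as in $\tilde W_i=W^{[i]}-W^\star$ or $\tilde q_i=q^{[i]}-t^\star$. With $D_i=A_{H^{[i]}}-A$, put

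$$
\zeta_i=D_iW^{[i]},\qquad\eta_i=D_i^*\Xi^{[i]},
$$

$$
\phi_i=\|\tilde W_i\|^2+\langle\Xi^\star,Z^{[i]}\rangle,\qquad\psi_i=\|\tilde W_i\|^2+\langle\Xi^{[i]},Z^\star\rangle.
$$

Both $\phi_i$ and $\psi_i$ are at least $\|\tilde W_i\|^2$.

**Lemma 1.** We have $\sqrt{\Psi(\Xi^{[i]})}\le\sqrt{\psi_i}+\|\eta_i\|/2$. Moreover,

$$
-\langle G^*\tilde\Xi_i,\tilde t_j\rangle\le\psi_i+\phi_j+\langle\tilde\Xi_i,\zeta_j\rangle-\langle\eta_i,\tilde W_j\rangle, \tag{14}
$$

with equality if $i=j$.

*Proof.* By (12), $A^*\tilde\Xi_i=2\tilde W_i-\eta_i$, which gives the first claim. Also $\tilde Z_j=A\tilde W_j+G\tilde t_j+\zeta_j$. Insert both relations on the left of

$$
\langle\tilde\Xi_i,\tilde Z_j\rangle=\langle\Xi^{[i]},Z^{[j]}\rangle-\langle\Xi^{[i]},Z^\star\rangle-\langle\Xi^\star,Z^{[j]}\rangle.
$$

Then use $\langle\Xi^{[i]},Z^{[j]}\rangle\ge0$ and $2\langle\tilde W_i,\tilde W_j\rangle\le\|\tilde W_i\|^2+\|\tilde W_j\|^2$. Both are equalities when $i=j$. ∎

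For the iterates of Algorithm 1, write

$$
U_i=V(q^{[i]},\nu^{[i]},H),\qquad R_i^q=\rho\|q^{[i]}-q^{[i-1]}\|^2,\qquad R_i^\nu=\|\nu^{[i]}-\nu^{[i-1]}\|^2/\rho.
$$

By (13), $-2\langle G^*\tilde\Xi_i,\tilde t_i\rangle=U_{i-1}-U_i-R_i^q-R_i^\nu$. With $d_i=2\phi_i+2\psi_i+R_i^q+R_i^\nu$, Lemma 1 therefore gives

$$
U_{i-1}-U_i=d_i+2\langle\tilde\Xi_i,\zeta_i\rangle-2\langle\eta_i,\tilde W_i\rangle. \tag{15}
$$

**Lemma 2.** With reference $H=H^{[i]}$,

$$
U_i\le\theta^2e_i^2,\qquad 4\|\tilde W_i\|^2+R_i^\nu\le e_i^2,\qquad\|\tilde\Xi_i\|^2\le\rho Me_i^2.
$$

*Proof.* Here $\zeta_i$ and $\eta_i$ vanish, so (15) reads $e_i^2-U_i=d_i$. This gives the second claim. By (A1), (A2), (13) and the Cauchy–Schwarz inequality,

$$
\rho\|\tilde q_i\|^2\le(\rho+1)(2\phi_i+R_i^\nu),
$$

$$
\frac{\|\tilde\nu_i\|^2}\rho\le\frac{\|\tilde\Xi_i\|^2}\rho\le\Big(\frac{72\kappa^2}\rho+100\kappa^2\Big)(2\psi_i+R_i^q).
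$$

The third claim follows. Adding the two lines gives $U_i\le Md_i=M(e_i^2-U_i)$, which is the first. ∎

**Lemma 3.** Let $H,H'\in\mathcal H$ and $\omega=\kappa\sqrt P\|H'-H\|$. Optimal triples for these two channels differ by

$$
\|\tilde W\|\le17\omega,\qquad\|\tilde t\|\le36\omega,\qquad\|\tilde\Xi\|\le360\kappa\omega.
$$

In particular, the optimal triple is unique, and for all $q,\nu$,

$$
\big|V(q,\nu,H')^{1/2}-V(q,\nu,H)^{1/2}\big|\le360\sqrt N\,\omega. \tag{16}
$$

*Proof.* Apply Lemma 1 to the optimal triple of $H'$, with reference $H$. Then $\|\zeta\|\le\omega/\kappa$ and $\|\eta\|\le12\omega$. Put $S^2=\phi+\psi$, so that $\|\tilde W\|\le S/\sqrt2$. By (A2), $\|\tilde\Xi\|\le12\kappa(S+6\omega)$.

The left side of (14) is zero by optimality. Hence

$$
S^2\le12\omega(S+6\omega)+12\omega S/\sqrt2\le21\omega S+72\omega^2,
$$

and so $S\le24\omega$. This bounds $\tilde W$ and $\tilde\Xi$, and (A1) gives $\|\tilde t\|\le(24\sqrt2+2)\omega\le 36\omega$. The triangle inequality gives (16). ∎

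*Proof of Theorem 1(a).* Lemma 2 and (16) give $e_{i+1}\le\theta e_i+360\kappa\sqrt{NP}\,\delta_{i+1}$, and hence (9). Since $(1-\theta)^{-1}\le2(M+1)$, (10) follows. The first bound in (8) is part of Lemma 2. The second is proved in Appendix B. ∎

At $\rho=\kappa$, Lemma 2 guarantees a fixed reduction of the error after order $\kappa^2$ iterations. The next lemma shows that order $\kappa$ iterations suffice, even while the channel moves. It is proved in Appendix A. In that appendix and in the rest of this section, $O(\cdot)$ hides absolute constants only.

**Lemma 4.** There is an absolute constant $C_1\ge1$ with the following property. Put $n=\lceil C_1N\rceil$, $\omega=\kappa\sqrt P\delta$ and $\Omega=n^{3/2}\omega$. Take a window of consecutive times, relabeled $0,\dots,n$, with reference $H^{[0]}$. Suppose that for $1\le j\le n$,

$$
\delta_j\le\delta,\quad\|W^{[j]}\|\le2\sqrt P,\quad\|\Xi^{[j]}\|\le13\kappa\sqrt P,\quad\|W^{[j]}-W^{[j-1]}\|\le\frac{\sqrt P}n. \tag{17}
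$$

Then $U_n\le U_0/2+O(\Omega^2)$ and $\sum_{j=1}^n\|\tilde W_j\|^2=O(U_0+\Omega^2)$.

*Proof of Theorem 1(b).* By part (a) we may assume $\delta>0$. By (10) and Lemma 2, $W^{[j]}$ and $\Xi^{[j]}$ eventually lie within $C(\kappa,\rho)\sqrt P\delta$ of the current optimum. Consecutive optimal beam-formers differ by at most $17\omega$. Thus (17) holds at all late times if $\delta\le\delta_0(\kappa,\rho)$.

Split these times into consecutive windows of length $n$. Moving the reference from $H^{[0]}$ to $H^{[n]}$ changes $\sqrt V$ by at most $360\sqrt Nn\omega\le360\Omega$. The initial value $U_0'$ of the next window therefore satisfies

$$
\sqrt{U_0'}\le\sqrt{U_0/2}+O(\Omega).
$$

So $U_0=O(\Omega^2)$ on all sufficiently late windows. On each of them, Lemmas 3 and 4 give

$$
\frac1n\sum_{j=1}^n\|W^{[j]}-W^\star(H^{[j]})\|^2\le\frac2n\sum_{j=1}^n\|\tilde W_j\|^2+2(17n\omega)^2=O(N^2\omega^2).
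$$

This proves (11). ∎

## IV. Error bound analysis

We now prove (A1) and (A2) for an arbitrary optimal triple. Let $J$ change the sign of every tail.

**Lemma 5.** Every block of $Z^\star$ lies on the boundary of its cone. Moreover, $\Xi^\star=2\Lambda JZ^\star$, where $\Lambda$ multiplies the blocks $Z_k$ and $Z_{mk}$ by $\lambda_k\ge1$, and

$$
\lambda_jx_j^{\star2}-\sum_{k\ne j}\lambda_k|h_{b(j)k}^Hw_j^\star|^2=\|w_j^\star\|^2\qquad\forall j. \tag{18}
$$

Consequently $\sum_k\lambda_k\sigma_k^2=P^\star$.

*Proof.* If two nonzero vectors of a second-order cone are orthogonal, then both lie on its boundary and one is a positive multiple of $J$ times the other. This is the equality case of the Cauchy–Schwarz inequality.

Since $\sigma_k>0$, we have $Z_k^\star\neq0$. Complementarity thus gives $\Xi_k^\star=2\lambda_kJZ_k^\star$ for some $\lambda_k\ge0$. The condition $\Pi G^*\Xi^\star=0$ says that the head of $\Xi_{mk}^\star$ equals $2\lambda_ks_{mk}^\star=2\lambda_ka_{mk}^\star$. If this number is positive, complementarity gives $\Xi_{mk}^\star=2\lambda_kJZ_{mk}^\star$. If it is zero, both sides of that equation vanish.

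The condition $2W^\star=A^*\Xi^\star$ now reads

$$
w_j^\star=\Big(\frac{\lambda_j}{\gamma_j}h_{b(j)j}h_{b(j)j}^H-\sum_{k\ne j}\lambda_kh_{b(j)k}h_{b(j)k}^H\Big)w_j^\star.
$$

This identifies the $\lambda_k$ with the multipliers of Section II, and its inner product with $w_j^\star$ is (18). By (4), $0<x_j^\star\le\|w_j^\star\|$, so (18) implies $\lambda_j\ge1$. Complementarity then puts every block of $Z^\star$ on the boundary. Summing (18) over $j$ gives the last claim. ∎

**Lemma 6.** Property (A1) holds. If in addition $\Pi^\perp t=0$, then

$$
\|Z-Z^\star\|\le2\sqrt\Phi+3\|\zeta\|. \tag{19}
$$

*Proof.* Put $\Delta=Z-Z^\star$. For each block $\ell$ we have $\langle Z_\ell,JZ_\ell\rangle\ge0$ and $\langle Z_\ell^\star,JZ_\ell^\star\rangle=0$. Therefore

$$
\|\operatorname{tail}\Delta_\ell\|^2-(\operatorname{head}\Delta_\ell)^2\le2\langle JZ_\ell^\star,Z_\ell\rangle\le\langle\Xi_\ell^\star,Z_\ell\rangle. \tag{20}
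$$

The first inequality is an equality when $Z_\ell$ is on the boundary. The second uses $\lambda_k\ge1$ and $\langle JZ_\ell^\star,Z_\ell\rangle\ge0$.

Let $\Delta^x,\Delta^z$ collect the heads and tails of the blocks indexed by $k$, and $\Delta^a,\Delta^v$ those of the blocks indexed by $mk$. Let $\zeta^x,\zeta^s,\zeta^a,\zeta^v$ be the parts of $\zeta$ in the positions of $x,s,a,v$. Put

$$
\Phi_1=\|W-W^\star\|^2+\sum_k\langle\Xi_k^\star,Z_k\rangle\le\Phi.
$$

By (4), $\|\Delta^x\|\le\|W-W^\star\|+\|\zeta^x\|$. Summing (20) over the blocks indexed by $k$ and using the triangle inequality gives

$$
\max\{\|\Delta^x\|,\|\Delta^z\|\}\le\sqrt{\Phi_1}+\|\zeta^x\|.
$$

Since $s-s^\star+\zeta^s$ is a subvector of $\Delta^z$,

$$
\|s-s^\star\|\le\sqrt{\Phi_1}+\|\zeta^x\|+\|\zeta^s\|\le\sqrt\Phi+\sqrt2\|\zeta\|. \tag{21}
$$

Now (A1) follows from $\|\Pi t-t^\star\|\le\sqrt2\|s-s^\star\|+\|\Pi^\perp t\|$.

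If $a=s$, then $\Delta^a=s-s^\star+\zeta^a$, and (21) gives $\|\Delta^a\|\le\sqrt{\Phi_1}+\sqrt3\|\zeta\|$. Summing (20) over the blocks indexed by $mk$ gives $\|\Delta^v\|^2\le\|\Delta^a\|^2+\Phi-\Phi_1$. Hence $\|\Delta^v\|\le\sqrt\Phi+\sqrt3\|\zeta\|$. The four bounds together give $\|\Delta\|\le2\sqrt\Phi+\sqrt8\|\zeta\|$. ∎

For the dual bound, we show that power control along the optimal beam directions absorbs any perturbation of the constraints, however large, at quadratic cost.

**Lemma 7.** Property (A2) holds.

*Proof.* Fix any $\zeta$. For $p\in\mathbb R^K$ define

$$
w_k=p_kw_k^\star,\qquad a_{mk}=s_{mk}=\|v_{mk}+\zeta_{mk}^v\|-\zeta_{mk}^a,\qquad Z(p)=AW+Gt+z_0+\zeta,
$$

where $v_{mk}$ is evaluated at this $W$. Every block $Z_{mk}(p)$ is on the boundary of its cone. The block $Z_k(p)$ is on the boundary exactly when

$$
p_k=F_k(p):=\frac{\|\operatorname{tail}Z_k(p)\|-\zeta_k^x}{x_k^\star}.
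$$

Two applications of the reverse triangle inequality give

$$
x_k^{\star2}\big(F_k(p)-F_k(p')\big)^2\le\sum_{j\ne k}|h_{b(j)k}^Hw_j^\star|^2(p_j-p_j')^2.
$$

Multiply by $\lambda_k$ and sum over $k$. By (18), the right side becomes $\sum_j(\lambda_jx_j^{\star2}-\|w_j^\star\|^2)(p_j-p_j')^2$. Thus $F$ is a strict contraction of $\mathbb R^K$ in the Euclidean norm with weights $\lambda_kx_k^{\star2}$. Take $W,t,Z$ at its fixed point, so that $Z\in\mathcal K$ and $\Pi^\perp t=0$.

Write $\Delta=Z-Z^\star=Y+\zeta$, where $Y=A(W-W^\star)+G(t-t^\star)$. All blocks of $Z$ are on the boundary, so the equality case of (20) gives $\langle\Xi^\star,Z\rangle=-\langle\Delta,\Lambda J\Delta\rangle$. In $\langle Y,\Lambda JY\rangle$ the contributions of $a$ and $s$ cancel. By (18), what remains is $\sum_j(p_j-1)^2\|w_j^\star\|^2=\|W-W^\star\|^2$. With (19), we obtain

$$
\begin{aligned}
\Phi&=\langle Y,\Lambda JY\rangle-\langle\Delta,\Lambda J\Delta\rangle\\
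&=-2\langle\Delta,\Lambda J\zeta\rangle+\langle\zeta,\Lambda J\zeta\rangle\le\kappa\|\zeta\|\big(4\sqrt\Phi+7\|\zeta\|\big).
\end{aligned}
$$

Hence $\sqrt\Phi\le(2+\sqrt{11})\kappa\|\zeta\|$. This implies $\Phi\le36\kappa^2\|\zeta\|^2$ and, by (A1), $\|t-t^\star\|\le10\kappa\|\zeta\|$.

Now let $\Xi\in\mathcal K$, with $\tilde\Xi=\Xi-\Xi^\star\ne0$. Since $\langle\Xi,Z\rangle\ge0$,

$$
\begin{aligned}
-\langle\tilde\Xi,\zeta\rangle&=\langle\tilde\Xi,Y\rangle-\langle\tilde\Xi,\Delta\rangle\\
&\le\langle A^*\tilde\Xi,W-W^\star\rangle+\langle\Pi G^*\Xi,t-t^\star\rangle+\langle\Xi,Z^\star\rangle+\langle\Xi^\star,Z\rangle\\
&\le\Psi(\Xi)+\Phi+10\kappa\|\zeta\|\,\|\Pi G^*\Xi\|.
\end{aligned}
$$

The choice $\zeta=-r\tilde\Xi/\|\tilde\Xi\|$ gives $\|\tilde\Xi\|\le\Psi(\Xi)/r+36\kappa^2r+10\kappa\|\Pi G^*\Xi\|$. Taking the infimum over $r>0$ proves (A2). ∎

## V. Lower bounds

*Proof of Theorem 2(a).* Take $B=K=N_T=2$, $b(k)=k$, $\gamma_k=\sigma_k=1$, and

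$$
h_{11}=h_{22}=(1,0)^T,\qquad h_{12}=h_{21}=(c,-\varepsilon)^T,\qquad\varepsilon=\frac1{2\kappa}.
$$

This network will have $P=2\kappa$. Scaling both $\sigma_k$ scales all iterates and solutions without changing $\lambda_k$, which gives any other $P$.

By symmetry and uniqueness of the minimizers, both cells use the same real beam-former $w=(x,r)^T$ and the same scalars $a,s$. All entries of $q$ equal a scalar $\tau$. The vector $\nu$ has entries $\mu$ in the positions of $a$ and $-\mu$ in those of $s$.

Define $\mathcal H$ by $c=\sqrt{(1-1/\lambda)(1+\varepsilon^2\lambda)}$ for $\lambda\in[\kappa/2,\kappa]$. The optimum has $\lambda_1=\lambda_2=\lambda$ and

$$
\tau^2=\frac{\lambda-1}{1+\varepsilon^2\lambda^2},\qquad x^2=1+\tau^2,\qquad r=\varepsilon\lambda\tau,\qquad\mu=2\lambda\tau, \tag{22}
$$

with $x,\tau>0$. Indeed, these values satisfy $cx-\varepsilon r=\tau$ and $c\tau/x=1-1/\lambda$. Hence they satisfy the stationarity condition $w=\lambda xh_{11}-\lambda\tau h_{12}$.

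As $\lambda$ runs from $\kappa/2$ to $\kappa$, $c^2$ increases by $9/(8\kappa)$ and stays in $[1/2,1]$. So $c$ covers an interval of length at most $1/\kappa$. The optimal $\tau^2$ goes from at most $\kappa/2$ to at least $3\kappa/5$. Thus the optimal $\tau$ increases by at least $\sqrt\kappa/15$, and the optimal $\mu$ by at least $0.8\kappa^{3/2}$. Throughout, $\tau^2\ge2\lambda/5$ and $x/\tau\le3/2$.

Let $c$ sweep back and forth over its interval, with $\lceil1/(\kappa\delta)\rceil\le2/(\kappa\delta)$ equal steps per sweep. By Theorem 1(a), Lemma 2 and (13), all late iterates, including $Z$ and $\Xi$, are within $C(\kappa,\rho)\delta$ of the current optimum. For small $\delta$ all their blocks are therefore nonzero. Complementarity gives

$$
s=\sqrt{x^2-1},\qquad a=cx-\varepsilon r,\qquad\Xi_k=\frac\alpha xJZ_k,\qquad\Xi_{mk}=\beta(1;-1)
$$

for some scalars $\alpha,\beta$. By (12), $\beta=2r/\varepsilon$ and $\alpha=2x+c\beta$. Then (13) becomes

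$$
\rho(\tau^{[i]}-\tau^{[i-1]})=f(w^{[i]}),\qquad\frac2\rho(\mu^{[i]}-\mu^{[i-1]})=g(w^{[i]}),
$$

where, with the current $c$ and with $s=\sqrt{x^2-1}$,

$$
f(x,r)=\frac r\varepsilon\Big(1-\frac{cs}x\Big)-s,\qquad g(x,r)=cx-\varepsilon r-s.
$$

Both functions vanish at the optimum (22), where

$$
\nabla f=\Big(-\frac{\lambda c}{x^2}-\frac x\tau,\ \frac1{\varepsilon\lambda}\Big),\qquad\nabla g=\Big(-\frac x{\lambda\tau},\ -\varepsilon\Big).
$$

These gradients have norms at most $\sqrt{32}<6$ and $\sqrt{9.25}/\kappa<4/\kappa$. Put $y_i=\|w^{[i]}-w^\star(H^{[i]})\|$. By uniform continuity of the gradients, for small $\delta$ and late $i$,

$$
|\tau^{[i]}-\tau^{[i-1]}|\le\frac{6y_i}\rho,\qquad|\mu^{[i]}-\mu^{[i-1]}|\le\frac{2\rho y_i}\kappa.
$$

Over each late sweep, $\tau^{[i]}$ moves by at least $\sqrt\kappa/16$ and $\mu^{[i]}$ by at least $\kappa^{3/2}/2$. Summing over the sweep gives

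$$
\sum_iy_i\ge\sqrt\kappa\max\Big\{\frac\rho{96},\frac{\kappa^2}{4\rho}\Big\}\ge\frac{\sqrt\kappa N}{100}.
$$

The network error is $\sqrt2y_i$, so its mean over the sweep is at least $\kappa N\sqrt{2\kappa}\,\delta/200$. The root mean square is no smaller. ∎

*Proof of Theorem 2(b).* Take a product $\mathcal O\subset\mathcal H$ of nonempty open convex sets, one for each $H_b$. Suppose, for a contradiction, that on $\mathcal O$ each $W_b^\star$ depends only on $H_b$. Then $P^\star$ is a sum of functions of the individual $H_b$.

In the setting of Lemma 3, expanding $\phi$ gives $P^\star(H')-P^\star(H)=\phi-\langle\Xi^\star,\zeta\rangle$. The bounds in the proof of that lemma then yield

$$
P^\star(H')-P^\star(H)=-\langle\Xi^\star,A_{H'-H}W^\star\rangle+o(\|H'-H\|).
$$

By Lemma 5, the derivative of $P^\star$ under scaling of the single vector $h_{mk}$ is

$$
2\lambda_k\|v_{mk}^\star\|^2\quad\text{if }m\ne b(k),\qquad-2\lambda_k(x_k^{\star2}-\|u_k^\star\|^2)\quad\text{if }m=b(k).
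$$

In each case, both the derivative and the coefficient of $\lambda_k$ depend only on $H_m$. Since $x_k^{\star2}-\|u_k^\star\|^2\ge\sigma_k^2$, the multiplier $\lambda_k$ depends only on $H_{b(k)}$. Near a point where $v_{mk}^\star\ne0$ it would also depend only on $H_m$, and so be constant. That contradicts $\lambda_k(\alpha H)=\lambda_k(H)/\alpha^2$.

Hence all $v_{mk}^\star$ vanish on $\mathcal O$, and by Lemma 5 so do $t^\star$ and all $\Xi_{mk}^\star$. The conditions (12) then say that $W_m^\star$ is the unique optimum of cell $m$ in isolation. This optimum is nonzero and does not depend on $h_{mk}$ for $k\notin\mathcal U(m)$. It cannot be orthogonal to an open set of such vectors, which is the contradiction.

So there are $b$ and $H,H'\in\mathcal O$ with $H_b=H_b'$ and $W_b^\star(H)\ne W_b^\star(H')$. Put

$$
c_0=\frac{\|W_b^\star(H)-W_b^\star(H')\|}{4\|H-H'\|}.
$$

For $\delta\le\|H-H'\|$, cut the segment from $H$ to $H'$ into $\lceil\|H-H'\|/\delta\rceil$ equal pieces. At the endpoints of some piece, the values of $W_b^\star$ differ by at least $2c_0\delta$. Given the past, base station $b$ produces the same output at both endpoints. At each time, choose the endpoint whose $W_b^\star$ is farther from that output. ∎

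## VI. Conclusions

With one iteration per channel change, ADMM forgets its initial point geometrically and tracks the optimal beam-formers with an error linear in the channel variation. This order cannot be improved under a one-step exchange delay. For slow variation and $\kappa\ge4$, the worst-case value of $\mathcal E/\sqrt P$ is $\Theta(\kappa(\rho+\kappa^2/\rho)\delta)$, which is $\Theta(\kappa^2\delta)$ at the best penalty. We do not claim that the constant in the pointwise bound (10) is sharp. As in [1], the channels must remain in a compact feasible set.

## Appendix A: Proof of Lemma 4

For now let $n\ge N$ be any integer for which (17) holds, and put $\epsilon=\sqrt{N/n}\le1$. Since $N\ge2$,

$$
\rho\le n,\qquad\rho+1\le2\epsilon^2n,\qquad\kappa^2/\rho\le\epsilon^2n.
$$

We have $D_0=0$, $\zeta_0=0$ and $\|D_j-D_{j-1}\|\le\delta$. Also

$$
\zeta_j-\zeta_{j-1}=(D_j-D_{j-1})W^{[j]}+D_{j-1}(W^{[j]}-W^{[j-1]}).
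$$

Thus (17) gives

$$
\|\eta_j\|\le13n\omega,\qquad\|\zeta_j-\zeta_{j-1}\|\le3\omega/\kappa,\qquad\|\zeta_j\|\le3n\omega/\kappa. \tag{23}
$$

Define

$$
S^2=\sum_{j=1}^nd_j,\qquad X=S+\Omega+\max_{0\le j\le n}\sqrt{U_j},\qquad\Sigma_m=\sum_{i=1}^m\tilde\Xi_i.
$$

Note that $\sum_j\|\tilde W_j\|^2\le S^2$, and so $\sum_j\|\tilde W_j\|\le\sqrt nS$.

*Sums of multipliers.* The mean of $\Xi^{[1]},\dots,\Xi^{[m]}$ lies in $\mathcal K$. Apply (A2) to it. The function $\Psi$ is convex, and the terms $\Pi G^*\Xi^{[i]}$ telescope by (13). Therefore

$$
\|\Sigma_m\|\le12\kappa\Big(m\sum_{i\le m}\Psi(\Xi^{[i]})\Big)^{1/2}+10\kappa\rho\|q^{[m]}-q^{[0]}\|=O(\kappa\sqrt nX). \tag{24}
$$

The last step uses $\sum_i\Psi(\Xi^{[i]})=O(S^2+\Omega^2)$, from Lemma 1 and (23), and $\rho\|q^{[m]}-q^{[0]}\|\le2\sqrt\rho X$.

*Equal times.* Summation by parts, with (23) and (24), gives

$$
\sum_{j\le m}\langle\tilde\Xi_j,\zeta_j\rangle=\sum_{j\le m}\langle\Sigma_m-\Sigma_{j-1},\zeta_j-\zeta_{j-1}\rangle=O(\Omega X).
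$$

Also $\sum_j|\langle\eta_j,\tilde W_j\rangle|=O(\Omega X)$. Summing (15), we get for every $m\le n$ that

$$
U_0-U_m=\sum_{j\le m}d_j+O(\Omega X).
$$

Since $d_j\ge0$, this implies $X^2=O(U_0+\Omega X)$, and thus

$$
X^2=O(U_0+\Omega^2),\qquad S^2=U_0-U_n+O(\Omega X),\qquad U_n\le U_m+O(\Omega X). \tag{25}
$$

The first relation proves the second claim of the lemma.

*Distinct times.* By (13), the left side of (14) equals

$$
-\rho\langle q^{[i]}-q^{[i-1]},\tilde q_j\rangle-\frac1\rho\langle\tilde\nu_i,\nu^{[j]}-\nu^{[j-1]}\rangle.
$$

Sum (14) over $1\le i<j\le n$. The first term telescopes in $i$ and the second in $j$. On the right side, the terms $\psi_i+\phi_j$ sum to at most $nS^2/2$. By (23) and (24), both $\sum_j\langle\Sigma_{j-1},\zeta_j\rangle$ and $\sum_{i<j}\langle\eta_i,\tilde W_j\rangle$ are $O(n\Omega X)$. Dividing by $n$,

$$
\frac\rho n\sum_{j=1}^n\langle\tilde q_0-\tilde q_{j-1},\tilde q_j\rangle+\frac1{n\rho}\sum_{i=1}^n\langle\tilde\nu_i,\tilde\nu_i-\tilde\nu_n\rangle\le\frac{S^2}2+O(\Omega X). \tag{26}
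$$

Put $Q^2=\frac\rho n\sum_{j=1}^n\|\tilde q_j\|^2$, so that $Q\le X$. By (A1), $\rho\|\tilde q_j\|^2\le2(\rho+1)d_j+8\rho\|\zeta_j\|^2$. Hence $Q=O(\epsilon X+\Omega)$. The first term of (26) has absolute value at most $2XQ$, and $Q^2\le XQ$. Finally, $\sum_i\tilde\nu_i=\Pi^\perp G^*\Sigma_n$, so (24) gives

$$
\frac1{n\rho}\Big|\Big\langle\sum_{i=1}^n\tilde\nu_i,\tilde\nu_n\Big\rangle\Big|=O\Big(\frac{\kappa X^2}{\sqrt{n\rho}}\Big)=O(\epsilon X^2).
$$

Inserting these bounds in (26) yields

$$
\frac1n\sum_{j=1}^nU_j=Q^2+\frac1{n\rho}\sum_{j=1}^n\|\tilde\nu_j\|^2\le\frac{S^2}2+O(\epsilon X^2+\Omega X).
$$

By (25), it follows that $U_n\le\frac12(U_0-U_n)+O(\epsilon X^2+\Omega X)$. Use $\Omega X\le\epsilon X^2+\Omega^2/\epsilon$ and the bound on $X$ in (25). For an absolute constant $C_2\ge1$, we obtain

$$
U_n\le\Big(\frac13+C_2\epsilon\Big)U_0+\frac{C_2\Omega^2}\epsilon.
$$

Choose $C_1=36C_2^2$ and $n=\lceil C_1N\rceil$. Then $C_2\epsilon\le1/6$ and $1/\epsilon\le\sqrt{C_1+1}$, which proves the first claim. ∎

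## Appendix B: The received SINR

Consider iterate $i$, and let $I_k=\|u_k\|^2+\sum_{m\ne b(k)}\|v_{mk}\|^2$ be the true interference power at user $k$. The local constraints give $x_k\ge\sigma_k$ and

$$
\sqrt{\sigma_k^2+I_k}\le\|(\sigma_k,u_k,(a_{mk})_m)\|\le x_k+\|a-s\|.
$$

By Lemma 2, $\|a-s\|=\sqrt{2R_i^\nu/\rho}\le\xi$, where $\xi=e_i\sqrt{2/\rho}$. Therefore

$$
\mathrm{SINR}_k=\frac{\gamma_kx_k^2}{\sigma_k^2+I_k}\ge\frac{\gamma_k}{(1+\xi/\sigma_k)^2}\ge\gamma_k\Big(1-\frac{2\xi}{\sigma_k}\Big).
$$

This proves the second bound in (8).

The same estimate gives $x_k^2-I_k\ge\sigma_k^2-2\xi x_k-\xi^2$, and (4) and (8) give $x_k\le\sqrt P+e_i/2$. By (10), for small $\delta>0$ we thus have $x_k^2-I_k\ge\sigma_k^2(1-C_3\delta)$ at all late times, where $C_3$ depends only on $\kappa$, $\rho$, $P$ and $\min_k\sigma_k$. Transmitting $(1-C_3\delta)^{-1/2}W^{[i]}$, with the iteration left unchanged, then meets every SINR target. ∎
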